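# The Strength of Ordered Cutting Planes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bezem and Nieuwenhuis showed that four ordered cutting-plane rules, with factors determined by their premises, refute every infeasible bounded integer linear program (ILP). They asked what this restriction costs in proof size, and whether there are good intermediate systems.

We prove that on 0-1 programs the cost disappears when one rule is added, which combines a multiple of a constraint with a multiple of a Boolean bound. The resulting system polynomially simulates unrestricted cutting planes under every variable ordering, for arbitrary coefficients, and without new variables. For clause sets, the new rule needs only the bounds of the largest variable and factors at most 4.

Without the new rule, some clause sets in $n$ variables with polynomial-size tree-like resolution refutations need $2^{\Omega(n)}$ steps under every ordering. After a fixed re-encoding with three new variables, however, the original rules simulate cutting planes on all bounded ILPs. Hence they are NP-hard to automate.

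## 1 Introduction

Ordering restrictions make proof search more manageable, and they usually make proofs longer. Resolution is the standard example. If only maximal variables may be resolved upon, refutations can grow exponentially, whichever ordering is chosen [3]. Allowing clauses to be weakened does not help.

Bezem and Nieuwenhuis [1] found a complete ordered restriction of cutting planes. In each of their combination steps one premise has leading coefficient 1, and a constraint is divided only by its leading coefficient. They asked which problems have short cutting-plane proofs but no short ordered ones, and whether some controllable system lies in between. We answer both questions, and the answer to the second is unlike the one for resolution.

- **With weakening, the ordering costs only a polynomial on 0-1 programs.** Allow a constraint to be combined with a bound $x\ge0$ or $-x\ge-1$, with nonnegative factors. Then the ordered rules polynomially simulate cutting planes under *every* ordering (Theorem 3). For clauses and cardinality constraints, three rules suffice, each with a bounded number of conclusions per choice of premises (Theorem 2).
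- **Without weakening, the cost is exponential.** The ordered rules do not even simulate tree-like resolution (Theorem 4). They also need exponentially many steps to prove that an odd set cannot be split into pairs (Theorem 5). Both bounds hold for every ordering, with no limit on coefficients.
- **Three new variables can replace weakening**, on all bounded ILPs (Theorem 1).

Theorem 3 is our main result. It also gives a normal form for Chvátal–Gomory refutations of 0-1 programs: at polynomial cost, every cut has coefficient $+1$ on its maximal variable, in any prescribed ordering.

Section 3 treats bounded ILPs and Section 4 treats 0-1 programs. Section 5 contains the lower bounds. Earlier work and open questions are discussed in Sections 6 and 7.

## 2 Basic definitions and notation

The variables $x_n>\dots>x_1$ range over $\mathbb Z$. A *form* is an expression $L=a_nx_n+\dots+a_1x_1+a_0$ with integer coefficients. We identify it with the constraint $L\ge0$. Its *leading coefficient* is the coefficient of the maximal variable occurring in it. A form is *monic* if its leading coefficient is $+1$. A *contradiction* is a negative constant.

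A finite set $S$ of forms is *bounded* if it contains forms $x-l$ and $u-x$ for every variable $x$. It is *0-1 bounded* if it contains all *Boolean bounds* $x$ and $1-x$. A clause is written as the sum of its literals minus 1, and clause sets are understood to include the Boolean bounds.

A *cutting-plane refutation* derives a contradiction from $S$ by the following rules, where $0\in\mathbb N$.

$$\textsf{Combine}:\ \frac{L\qquad L'}{aL+bL'}\quad(a,b\in\mathbb N)\qquad\qquad \textsf{Divide}:\ \frac{dL+e}{L}\quad(d,e\in\mathbb N,\ e<d)$$

This includes the division by the greatest common divisor used in [1]. Lines may be reused. The *size* of a derivation is its number of bits, factors included. A system *simulates* cutting planes on a class of sets $S$ if $S$ and a cutting-plane refutation of it can be turned in polynomial time into a refutation in that system.

We next state the four rules of [1, Theorem 2]. Variables are displayed in descending order. Let $T$ be a monic form with maximal variable $x_j$. Let $C=ax_i+p+bx_j+P$, where $a>1$ and $a$ divides all coefficients of the sum of monomials $p$.

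- **Ordered VE Combine:** from $-cx_j+P$ and $T$, with $c>0$, infer $(-cx_j+P)+cT$.
- **Ordered VE Preparing Combine:** from $C$ and $T$ infer $C-bT$, if $b<0$ and $a\nmid b$.
- **Ordered Preparing Combine:** from $C$ and $T$ infer $C+rT$, if $b>0$, $0<r<a$ and $a\mid b+r$.
- **Ordered Exact Divide:** Divide, with $d>1$ and $L$ monic.

An *ordered refutation* uses only these four rules.

*Addition* is Combine with $a=b=1$, and *halving* is Divide with $d=2$. The following fact is essentially due to Buss and Clote [5].

**Lemma 1.** *The lines of a cutting-plane derivation from a bounded set $S$ can be obtained from $S\cup\{1\}$ by additions and halvings, in polynomial time.*

*Proof.* Halving 1 gives 0, and Combine is carried out by doubling and adding. Consider a Divide step with premise $dL+e$. The bounds and the form 1 yield $L+t$ for some $t\in\mathbb N$ of polynomial bit length. Let $D$ be the power of two with $d\le D<2d$. Add $(D-d)(L+t)$ to $dL+e$ and halve $\log_2D$ times. This gives $L+t'$, where $t'=\lfloor(e+(D-d)t)/D\rfloor$. If $t\ge1$, then

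$$e+(D-d)t\ \le\ D-1+(D-d)(t-1)\ <\ D(t+1)/2,$$

so $0\le t'\le t/2$. Polynomially many repetitions give $L$. □

## 3 Simulation for ILP

Given a bounded set $S$, take new variables $z_3>z_2>z_1$ above all others. Let $S^+$ consist of

- the set $S$ and the forms $z_1+2L$ for $L\in S\cup\{1\}$;
- the bounds $z_i$, $-z_i$ and $1-z_i$ for $i=1,2,3$;
- the five forms $\ 2z_3-z_1,\ \ 2z_2-z_1,\ \ 4z_2-z_1,\ \ -2z_3-2z_2+z_1,\ \ -2z_2+z_1$.

The solutions of $S^+$ are those of $S$, extended by zeros.

**Theorem 1.** *For every bounded $S$ and every ordering of its variables, a cutting-plane refutation of $S$ can be turned in polynomial time into an ordered refutation of $S^+$.*

*Proof.* By Lemma 1 we may assume that the refutation starts from $S\cup\{1\}$ and consists of additions and halvings. We derive $z_1+2L$ for each of its lines $L$.

A) *Addition.* Ordered VE Preparing Combine on $2z_3-z_1$ and $z_1+2L$ gives $2z_3+2L$, which is divided to $z_3+L$. Likewise $z_1+2L'$ gives $z_2+L'$. Starting from $-2z_3-2z_2+z_1$, two Ordered VE Combine steps now give $z_1+2(L+L')$.

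B) *Halving.* Ordered VE Preparing Combine on $4z_2-z_1$ and $z_1+2(2L+e)$ gives $4z_2+4L+2e$, which is divided to $z_2+L$. Ordered VE Combine with $-2z_2+z_1$ gives $z_1+2L$.

If $L$ is the final contradiction, Ordered VE Combine on $-z_1$ and $z_1+2L$ gives the contradiction $2L$. □

**Corollary 1.** *Unless $\mathrm P=\mathrm{NP}$, no algorithm finds an ordered refutation of each infeasible 0-1 bounded set, under a given ordering, in time polynomial in the sizes of the set and of its smallest ordered refutation.*

*Proof.* Göös, Koroth, Mertz and Pitassi [12, Theorem 1 and Section 1.1] give a polynomial-time map from 3-CNFs $\varphi$ in $n$ variables to unsatisfiable clause sets $S_\varphi$ with the following properties. If $\varphi$ is satisfiable, $S_\varphi$ has a resolution refutation of size $n^{O(1)}$. Otherwise, its cutting-plane refutations have $2^{n^{\Omega(1)}}$ lines.

In the first case $S_\varphi^+$ has a polynomial-size ordered refutation, by Theorem 1 and because cutting planes simulate resolution [7]. In the second case it has none: setting $z_1=z_2=z_3=0$ turns an ordered refutation into a cutting-plane refutation of $S_\varphi$ that is longer by at most a constant factor. Running the algorithm with a polynomial time limit would therefore decide $\varphi$. □

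## 4 0-1 programs

From now on no new variables or initial constraints are allowed in a simulation. We add one rule instead.

$$\textsf{Bound Combine}:\quad\frac{L\qquad B}{aL+bB}\qquad\text{where $B$ is a Boolean bound and } a,b\in\mathbb N$$

The rules Upper 1 Combine and Lower 0 Combine of [1] are special cases of it.

**Theorem 2.** *On 0-1 bounded sets in which every coefficient of $x_n$ is at most 1, cutting planes are simulated by Ordered VE Combine, Ordered Exact Divide, and Bound Combine restricted to the bounds of $x_n$ and to factors at most 4. In particular, this holds for clauses and cardinality constraints under every ordering.*

**Theorem 3.** *On all 0-1 bounded sets, and under every ordering, cutting planes are simulated by the four ordered rules together with Bound Combine.*

Fix a 0-1 bounded set $S$ and a cutting-plane refutation $\pi$ of it. The case $n=1$ is immediate, so let $n\ge2$ and write $z=x_n$ and $w=x_{n-1}$. Call a form *trivial* if it is nonnegative on $\{0,1\}^n$. A trivial form is a nonnegative integer combination of Boolean bounds, since $1=x+(1-x)$. Hence Bound Combine can add it to any line.

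We will use $z$ as workspace for reasoning about the other variables. The difficulty is that $z$ is not fixed to zero and occurs in $S$.

Say that a $z$-free form $L$ is *stored* once $z+2L$ has been derived. These two constraints have the same 0-1 solutions. Below, "can be" always means by an extension of the derivation that is computable in time polynomial in the sizes of $S$, $\pi$ and the forms involved.

**Lemma 2.**

1. *Every derived $z$-free form can be stored.*
2. *The conclusion of a Combine or Divide step with stored premises can be stored.*
3. *Every stored monic form can be derived. If $-1$ is stored, a contradiction can be derived.*

*Proof.* Part 1 is a single Bound Combine. For part 3, Ordered VE Combine on $1-z$ and $z+2L$ gives $2L+1$. This is a contradiction if $L=-1$, and Ordered Exact Divide turns it into $L$ if $L$ is monic.

By part 1, the form 1 and the bounds of $x_{n-1},\dots,x_1$ can be stored. By Lemma 1, part 2 therefore reduces to addition and halving. We write $\to$ for Bound Combine and $\Rightarrow$ for Ordered Exact Divide.

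A) *Doubling.* Multiplying first by 3 and later by 4, and adding $1-z$ each time, we get

$$z+2L\ \to\ 2z+6L+1\ \Rightarrow\ z+3L\ \to\ 3z+12L+1\ \Rightarrow\ z+4L.$$

B) *Addition.* If $L$ and $L'$ are stored, A) gives $z+8L$ and $z+8L'$. Adding $2(1-z)$ to the first gives $-z+8L+2$. Ordered VE Combine with the second gives

$$8(L+L')+2\ \to\ 4z+8(L+L')+2\ \Rightarrow\ z+2(L+L').$$

C) *Halving.* Let $2L+e$ be stored, with $e\in\{0,1\}$. Multiplying first by 3 and later by 2, and adding $z$ each time, we get

$$z+4L+2e\ \to\ 4z+12L+6e\ \Rightarrow\ z+3L+e\ \to\ 3z+6L+2e\ \Rightarrow\ z+2L.\qquad □$$

In particular, every trivial $z$-free form can be stored.

Let $Q$ be stored. We say that $L$ is *stored modulo $Q$* if $L+KQ$ is stored for some $K\in\mathbb N$. This expresses that $L\ge0$ holds on the face $Q=0$. The next lemma is the usual lifting of a refutation from a face [7].

**Lemma 3.** *Let $Q$ be stored, and let $\rho$ assign 0-1 values to some variables, including $z$. If $C|_\rho$ is stored modulo $Q$ for every $C\in S$, then $Q-1$ can be stored.*

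*Proof.* We store $L|_\rho$ modulo $Q$ for each line $L$ of $\pi$, by Lemma 2. A Combine step turns the multipliers $K,K'$ of $Q$ into $aK+bK'$. Before dividing by $d$, we add a multiple of $Q$ to round $K$ up to a multiple of $d$. The multipliers keep polynomial bit length. At the end $KQ-c$ is stored for some $c\ge1$. Adding $Q$ and $c-1$ gives $(K+1)Q-1$, and division by $K+1$ gives $Q-1$. □

The constraint $z+L$ does not imply $L$. With the help of $\pi$, we can nevertheless pass from the one to the other.

**Lemma 4.** *If $L$ is $z$-free and $z+L$ has been derived, then $L$ can be stored.*

*Proof.* Ordered VE Combine with $1-z$ gives $Q=L+1$, which we store. Let $C=az+P$ be in $S$. If $a\ge0$, adding $a(1-z)$ gives $P+a=C|_{z=1}$. If $a<0$, Ordered VE Combine with $z+L$ gives

$$P+|a|L=C|_{z=1}+|a|Q.$$

We store these forms. Lemma 3 then stores $Q-1=L$. □

*Proof of Theorem 2.* Let $C=az+P$ be in $S$. We store $P=C|_{z=0}$ as follows. For $a=1$ use Lemma 4. For $a=0$ use Lemma 2. For $a<0$ first apply Ordered VE Combine with the bound $z$. Now Lemma 3 with $Q=0$ stores $-1$, and a contradiction follows. All steps are of the permitted kinds, because in Lemma 4 we have $a\le1$. □

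In general $S$ contains constraints $az+P$ with large positive $a$. Lemma 4 applies only after such a constraint has been made monic, and rounding its coefficients may lose most of its content. We recover the content one bit at a time, using $w$ to bring stored forms into the rounding step.

Call a form *low* if it contains neither $z$ nor $w$. A low form $q$ is a *cover* of a low form $A$, with *scale* $d\in\mathbb N^+$, if $dq-1-A$ is trivial. Thus $A$ is violated at the 0-1 points with $q=0$. An *improvement* of $q$ modulo $Q$ is a derivation that starts with $q$ stored modulo $Q$ and stores $q-1$ modulo $Q$.

**Lemma 5.** *Let $Q$ be stored and let $A$ be low. Then storing $A$ modulo $Q$ reduces to a sequence of improvements of covers of $A$, doublings, and additions of trivial forms. The length of the sequence and the sizes of the covers, scales and trivial forms are polynomial in $n$ and the size of $A$.*

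*Proof.* Write $A=\sum_i a_i\ell_i-c$, where $a_i\ge0$ and $\ell_i\in\{x_i,1-x_i\}$. Put

$$A_k=\sum_i\lceil a_i/2^k\rceil\,\ell_i-\lceil c/2^k\rceil ,$$

and let $h\in\mathbb N$ be least with $2^h\ge c$. Then $A_0=A$. Comparing coefficients and constants shows that the following forms are trivial:

$$A_h+n,\qquad 2^k(A_k+j)-1-A\quad(j\ge1),\qquad A_{k-1}+n-2A_k\quad(k\ge1).$$

For the last one, use $0\le2\lceil y/2^k\rceil-\lceil y/2^{k-1}\rceil\le1$.

So we can start by storing $A_h+n$. Each $A_k+j$ with $j\ge1$ is a cover with scale $2^k$, so $n$ improvements lead from $A_k+n$ to $A_k$. Doubling and adding a trivial form leads from $A_k$ to $A_{k-1}+n$. After $n(h+1)$ improvements we reach $A_0$. □

**Lemma 6.** *If $Q$ is low and $w-1+Q$ is stored, then $Q-1$ can be stored.*

*Proof.* Adding $1-w$ stores $Q$. Write a constraint of $S$ as $C=az+b(w-1)+A$, so that $A=C|_{z=0,w=1}$. By Lemma 3 it suffices to store each such $A$ modulo $Q$. We supply the improvements required by Lemma 5.

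Let $q$ be a cover of $A$ with scale $d$, and let $q+KQ$ be stored. Put

$$r=\max(1,-b),\qquad\lambda=\max(1,a),\qquad D=d+r\lambda,\qquad\mu=D(K+1).$$

Then $D>r$ and $D>\lambda\ge a$. Adding the trivial form $(D-a)z+(b+r)(1-w)+(dq-1-A)$ to $C$ gives

$$C'=Dz-r(w-1)+dq-1.$$

Next consider

$$T=w-1+\lambda q+\mu Q=(w-1+Q)+\lambda(q+KQ)+(\mu-1-\lambda K)Q.$$

This is a nonnegative combination of stored forms, and it is monic with maximal variable $w$. By Lemma 2 it can be derived. Ordered VE Preparing Combine applies to $C'$ and $T$, and gives

$$C'+rT=D\bigl(z+q-1+r(K+1)Q\bigr)+(D-1).$$

Ordered Exact Divide and Lemma 4 now store $q-1+r(K+1)Q$, as required.

An improvement replaces $K$ by $r(K+1)$, and a doubling replaces it by $2K$. So $K$ has polynomial bit length throughout the sequence of Lemma 5. □

*Proof of Theorem 3.* Write a constraint of $S$ as $C=az+bw+A$, so that $A=C|_{z=0,w=0}$. We store $A$ by Lemma 5 with $Q=0$.

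Let $q$ be a stored cover of $A$ with scale $d$, and put $D=\max(a,b+1,d,2)$. Adding a trivial form to $C$ gives

$$C'=Dz+(D-1)w+dq-1.$$

The monic form $T=w+(D-d)q$ can be stored and hence derived. Ordered Preparing Combine, with $r=1$, gives

$$C'+T=D(z+w-1+q)+(D-1).$$

Ordered Exact Divide and Lemma 4 store $w-1+q$. Lemma 6 then stores $q-1$, which completes the improvement.

There are polynomially many improvements, each on a cover of polynomial size and each of polynomial cost. After them, $C|_{z=0,w=0}$ is stored for every $C\in S$. Lemma 3 with $Q=0$ stores $-1$, and Lemma 2 gives a contradiction. □

Every rule used, other than Ordered Exact Divide, is an instance of Combine. This gives the announced normal form.

**Corollary 2.** *For every ordering, a cutting-plane refutation of a 0-1 bounded set can be turned in polynomial time into one in which every Divide step has a monic conclusion.*

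## 5 Examples and counterexamples

Could the four ordered rules achieve such a simulation unaided? We show that they cannot. The weak point is that an initial constraint with negative leading coefficient can be used only to eliminate its maximal variable.

A *fault family of length $k$* for $S$ consists of

- an index $t$, and constraints $C_1,\dots,C_k\in S$ with leading coefficient $-1$ and maximal variables $u_1<\dots<u_k\le x_t$;
- vectors $o,\gamma_1,\dots,\gamma_k,\delta_1,\dots,\delta_k\in\mathbb Z^t$, where $\delta_j$ is zero on all variables below $u_j$.

Each word $\alpha\in\{\mathsf O,\mathsf I,\mathsf P,\mathsf F\}^k$ defines an assignment to $x_1,\dots,x_t$:

$$\bar\alpha=o+\sum_{\alpha_j\in\{\mathsf P,\mathsf F\}}\gamma_j+\sum_{\alpha_j\in\{\mathsf I,\mathsf F\}}\delta_j .$$

The letter $\mathsf F$ marks a fault. We require two properties.

(i) If $\alpha$ has no $\mathsf F$, then $\bar\alpha$ satisfies $C_1,\dots,C_k$.

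(ii) If $\alpha$ has exactly one $\mathsf F$, at position $j$, then $\bar\alpha$ extends to an integer solution of $S\setminus\{C_j\}$.

**Lemma 7.** *If $S$ has a fault family of length $k$, then every ordered refutation of $S$ has $2^{\Omega(k)}$ lines.*

*Proof.* Call a line *ordinary* unless it is one of $C_1,\dots,C_k$ introduced as an initial constraint. For a word $\alpha$ without $\mathsf F$, let $L_\alpha$ be the first ordinary line that has no variable above $x_t$ and is negative at $\bar\alpha$. It exists, since the final contradiction qualifies.

*Claim.* Let $\alpha_j=\mathsf P$, and let $E$ be a set of positions $l>j$ with $\alpha_l=\mathsf I$. Obtain $\beta$ from $\alpha$ by writing $\mathsf F$ at $j$ and $\mathsf O$ on $E$. Then $L_\alpha(\bar\beta)\ge0$.

Suppose not. Extend $\bar\beta$ to $\beta^*$ by (ii), and let $L$ be the first ordinary line that is negative at $\beta^*$. It occurs no later than $L_\alpha$, and it is not initial. By soundness one of its premises is negative at $\beta^*$, and this premise can only be the initial constraint $C_j$. So the rule is Ordered VE Combine, and $L=C_j+T$ for an earlier monic, hence ordinary, line $T$ with maximal variable $u_j$.

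All variables of $L$ lie below $u_j$, where $\bar\alpha$ and $\bar\beta$ agree. Hence $L(\bar\alpha)<0$. By (i), $T(\bar\alpha)<0$. This contradicts the choice of $L_\alpha$ and proves the claim.

Now fix a line $L$ without variables above $x_t$, and let $W=\{\alpha\in\{\mathsf O,\mathsf I,\mathsf P\}^k\mid L_\alpha=L\}$. It suffices to show that $|W|\le2^{-\Omega(k)}3^k$. Let $g_j$ be the change in the value of $L$ caused by adding $\delta_j$. For $\alpha\in W$ and $j,E$ as in the claim,

$$\sum_{l\in E}g_l-g_j\ \le\ L(\bar\alpha)\ <\ 0.\tag{1}$$

Sort the positions into classes: one for $g_j\le0$, and one for each range $2^e\le g_j<2^{e+1}$.

A) *At most $k/4$ classes are nonempty.* Then there are at least $k/6$ disjoint triples $j<l<l'$, each inside one class. No word of $W$ reads $\mathsf P,\mathsf I,\mathsf I$ on such a triple, since (1) would give both $g_j>0$ and $g_j>g_l+g_{l'}$. Hence $|W|\le(26/27)^{k/6}3^k$.

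B) *More than $k/4$ classes are nonempty.* Take one position from every second nonempty positive class. This gives $s\ge(k-4)/8$ positions $j_1,\dots,j_s$ with $g_{j_{i+1}}\ge2g_{j_i}>0$. Fix the letters at all other positions, and count the completions that lie in $W$.

At most $2^s$ completions have no $\mathsf P$ among these positions. For the others, let $i$ be least with $\alpha_{j_i}=\mathsf P$. There are $2^{i-1}$ choices for the letters at $j_1,\dots,j_{i-1}$, and $2^{s-i}$ choices for which of $j_{i+1},\dots,j_s$ carry $\mathsf P$. The remaining choices between $\mathsf O$ and $\mathsf I$ change $L(\bar\alpha)$ by subset sums of $g_{j_{i+1}},\dots,g_{j_s}$. These numbers at least double at each step, so distinct subsets have sums at least $2g_{j_i}$ apart. By (1), $L(\bar\alpha)\in[-g_{j_i},0)$, so at most one of these choices lies in $W$.

There are thus at most $2^s+s2^{s-1}$ completions, and $|W|\le(1+s/2)(2/3)^s3^k$. □

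The rules can also be dualized for any chosen variables [1, Remark 3]. This amounts to *renaming*, that is, replacing $x$ by $1-x$ in $S$. Our first family stays hard under renaming.

**Theorem 4.** *There are clause sets in $n$ variables, of size $n^{O(1)}$ and with tree-like resolution refutations of size $n^{O(1)}$, whose ordered refutations have $2^{\Omega(n)}$ lines under every ordering and every renaming.*

*Proof.* Let $m=2^r$. Take $m$ disjoint *blocks* of three variables, numbered by $r$-bit strings. A *window* consists of $2r$ cyclically consecutive blocks. A *pointer* is a set of $r$ variables within one window, listed in some fixed way. There are at most $m2^{6r}=2^{7r}$ pointers. Take $7r$ further *address* variables, and fix a map from their assignments onto the pointers. Thus $n=3m+7r$. The clauses express two conditions.

(a) No block has three equal values. This takes two clauses per block.

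(b) The block whose number is spelled by the addressed pointer has three equal values. For each address, each number $j$, and each non-constant assignment to block $j$, one clause excludes that combination of address, pointer value and block value. Inconsistent combinations are omitted.

There are $O(m^8)$ clauses. Reading the address, then the pointer, then the indicated block finds a false clause. This decision tree has depth at most $8r+3$, and so gives a tree-like resolution refutation with $O(m^8)$ lines.

Fix an ordering and a renaming. In each block, (a) now forbids two complementary patterns. Let $\mathsf F$ be the one that gives the maximal variable $u$ of the block the value 1. The clause excluding $\mathsf F$ has leading coefficient $-1$. Let $\mathsf I$ be $\mathsf F$ with one of the other two variables flipped. Let $\mathsf P$ and $\mathsf O$ be $\mathsf F$ and $\mathsf I$, respectively, with $u$ changed to 0. The patterns $\mathsf O,\mathsf I,\mathsf P$ satisfy (a).

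Call the $k=m/2$ blocks with the smallest maximal variables $u_1<\dots<u_k$ *lower*, and call the others *upper*. Let $x_t=u_k$, and let $C_j$ be the clause excluding $\mathsf F$ in the block of $u_j$. By averaging, some window contains at least $r$ upper blocks. The maximal variables of $r$ of them form a pointer lying entirely above $x_t$. Fix an address for this pointer. In every upper block, fix the two non-maximal variables as in $\mathsf O$.

Let $o$ record these values up to $x_t$, with all lower blocks in pattern $\mathsf O$. Let $\gamma_j$ and $\delta_j$ be the differences $\mathsf P-\mathsf O$ and $\mathsf I-\mathsf O$ in the block of $u_j$. Then $\delta_j$ is the unit vector of $u_j$, and (i) holds.

For (ii), keep all the fixed values, and set the maximal variables of the upper blocks so that the pointer spells the number of the faulty block. Then (b) holds, and each upper block has pattern $\mathsf O$ or $\mathsf I$. Only $C_j$ is false. Lemma 7 applies with $k=\Omega(n)$. □

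Lemma 7 also applies to a classical counting principle. For odd $N$, the *parity principle* has one variable for each edge of the complete graph on $N$ vertices. Its clauses say that each vertex lies on a chosen edge and that no two chosen edges meet. It has polynomial-size cutting-plane refutations. As for the pigeonhole principle [7], one derives that each vertex lies on at most one chosen edge, sums over the vertices in both directions, and divides by 2.

**Theorem 5.** *Under every ordering, ordered refutations of the parity principle on $N$ vertices have $2^{\Omega(N)}$ lines.*

*Proof.* Let $N$ be large, $\varepsilon=1/1000$ and $t=\lfloor\varepsilon N^2\rfloor$. Call the $t$ smallest edges *small*. A vertex is *heavy* if it lies on more than $N/10$ small edges, and *light* otherwise. At most $N/50$ vertices are heavy, so at most $0.2\varepsilon N^2$ edges join two heavy vertices.

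Call a pair $(v,b)$ *good* if $v$ is light, $vb$ is small, and at least $0.3\varepsilon N$ light vertices $b'$ satisfy $bb'>vb$. For each $b$, the last condition excludes at most $\lceil0.3\varepsilon N\rceil$ light vertices $v$. Hence there are at least $0.4\varepsilon N^2$ good pairs.

We greedily choose $k=\lfloor\varepsilon N/50\rfloor$ disjoint blocks of five vertices $v,a,b,a',b'$ such that $v,a',b'$ are light, $vb$ is small, and $va<vb<bb'$. At any stage at most $0.1\varepsilon N$ vertices are used, and they occur in at most $0.2\varepsilon N^2$ pairs. So more than $N$ good pairs consist of unused vertices. Two of them have the form $(v,a),(v,b)$ with $va<vb$. Since $(v,b)$ is good, a new vertex $b'$ is available. For $a'$ take any further unused light vertex.

The four patterns of a block are the edge sets

$$\mathsf O=\{aa',bb'\},\quad\mathsf I=\{aa',vb\},\quad\mathsf P=\{va,bb'\},\quad\mathsf F=\{va,vb\}.$$

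Number the blocks in increasing order of $u_j=vb$, and let $C_j$ be the clause forbidding $va$ together with $vb$. Match the heavy vertices outside the blocks to distinct light vertices outside the blocks, by fixed edges.

Let $o$ be the indicator vector of the fixed edges and all patterns $\mathsf O$. Let $\gamma_j=\mathsf P-\mathsf O$ and $\delta_j=\mathsf I-\mathsf O=\mathsf F-\mathsf P$. Restrict all these vectors to the small edges. Since $bb'>vb$, the vector $\delta_j$ vanishes below $u_j$. Property (i) is clear.

For a word with exactly one $\mathsf F$, the chosen edges cover an odd number of vertices, including all heavy ones. The number $N'$ of uncovered vertices is even and exceeds $N/2$. On these vertices, the edges that are not small form a graph of minimum degree at least $N'-1-N/10\ge N'/2$. By Dirac's theorem it has a Hamilton cycle, and hence a perfect matching. Adding that matching satisfies every clause except $C_j$ and changes no small edge. This proves (ii), and Lemma 7 applies. □

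Two remarks on these lower bounds:

1. Lemma 7 uses only that inferences are sound and that the initial constraints $C_j$ occur as premises only of Ordered VE Combine. So Theorems 4 and 5 remain true if Upper 1 Combine and Lower 0 Combine are added. They thus cover both restricted systems of [1].
2. Deleting redundant constraints can lengthen ordered refutations exponentially. For $S$ as in Theorem 4, the set $S^+$ has polynomial-size ordered refutations. Each form $z_1+2L$ follows from $L$ and $z_1$, just as in the example of redundancy in [1, Section 7]. If these forms are deleted, the fault family of $S$ is one for the remaining set, by putting $z_1=z_2=z_3=0$.

Finally, does Corollary 2 extend to all bounded ILPs? The next example shows that it does not.

*Example 1.* Let $S$ express $1\le6x-9y\le2$ and $0\le x,y\le3R+1$. Two divisions by 3 and one addition refute $S$. The real points $(x,y)=(3\tau+\tfrac14,\,2\tau)$ with $\tau\in[0,R]$ satisfy $S$.

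Under either ordering, a monic form $L$ has nonzero integer slope in $\tau$: the slope is $2$, $3$, $3+2c$ or $2+3c$ for an integer $c$. If $dL+e\ge0$ on an interval of values $\tau$, then $L>-1$ there, so $L\ge0$ fails only on an end piece of length less than 1. Combine removes no points. Hence Combine and Ordered Exact Divide need at least $R$ divisions, which is exponential in the size of $S$. □

## 6 Related Work

The ordered rules and the questions studied here come from Bezem and Nieuwenhuis [1], who prove completeness but no bounds on proof size. Monic constraints are the tight constraints of Jovanović and de Moura [15], in one polarity. We know of no earlier simulation or separation for the four rules.

Ordered resolution is exponentially weaker than resolution [3] and does not simulate tree-like resolution [14]. Mull, Pang and Razborov [16] show that clause learning with ordered decisions corresponds to ordered or to general resolution, depending on the learning scheme. Theorem 1 is an effective simulation in the sense of Pitassi and Santhanam [17], with a re-encoding that does not depend on the proof size. Buss and Yolcu [6] use an effective simulation to transfer hardness of automation to regular resolution, and Corollary 1 follows the same pattern.

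Vinyals et al. [19] and Gocht, Nordström and Yehudayoff [11] study subsystems of cutting planes in which additions must cancel a variable. Auxiliary variables that make additions cancelling appear in [11]. Those systems impose no ordering and do not tie the divisor to a leading coefficient.

The closest earlier normal form is that of Buss and Clote [5]. They restrict the divisor, whereas Corollary 2 restricts the resulting cut. Lifting from faces, as in Lemma 3, is standard [7]. Removing faces one after another also underlies the simulations of branching proofs in [8, 10]. The bit scaling of Lemma 5 is borrowed from bounds on the Chvátal rank in the 0-1 cube [2, 9]. To these tools we add the use of an existing, unfixed variable as workspace, and the transfer of the initial constraints into that workspace.

Lower bounds for cutting planes as a whole, such as Pudlák's [18], do not separate them from a subsystem. Lemma 7 is instead a bottleneck count in the tradition of Haken [13]. The addressing in Theorem 4 is modelled on the indirect storage access function, which is hard for ordered decision diagrams [4].

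## 7 Conclusions and further work

The rules of Bezem and Nieuwenhuis can be exponentially weaker than cutting planes, even under the best ordering. On 0-1 programs, Bound Combine closes the whole gap under every ordering. On bounded ILPs, three new variables do so. These results concern the existence of short refutations, and Corollary 1 shows that determined factors alone do not make such refutations easy to find.

Example 1 uses exponentially large domains. Does Theorem 3 hold for integer variables with polynomially many values, if Bound Combine may use their bounds? Can the factors in Theorem 3 be bounded by a constant, as they are in Theorem 2? We also leave open whether some ordering gives polynomial-size ordered refutations of the clausal pigeonhole principle.
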